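# Towards the Limits of Equiangular Initialization: A Sharp Average-Sparsity Threshold at Large Rank and Integer Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) with a fixed r×n factor moves the weights along a rank-r projection of the gradient. Recent work states that, for gradients of effective sparsity s, the worst-case fraction of retained energy is at most (r/n)(1−(s−1)δ), where δ is the Welch bound, with equality only for Equiangular Tight Frames (ETFs). Its argument shows that ETFs guarantee this fraction, but not that other frames fail to do better.

We study the statement for real frames with s>1 fixed, r→∞, n≥2r and n/r→ρ. We impose sparsity on average over the rows of the gradient, which is the form that the argument uses. We prove that the statement holds exactly for all large r, including its equality case, whenever

s < s\*(ρ) = ρ + √(ρ(ρ−1)).

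For every integer ρ≥2 this threshold is sharp: mutually unbiased bases violate the statement for every s≥s\*(ρ). More generally, the smallest possible replacement for (s−1)δ is at least (min{(s−1)√(1−1/ρ), s(1−1/ρ)}−o(1))/√r, and this is attained along suitable dimensions for integer ρ. When sparsity is imposed on each row, the counterexample still applies, and we prove it asymptotically optimal among unit-norm tight frames for s>3ρ+2√ρ+1.

## 1. Introduction

LoRA (Hu et al., 2022) writes the update of a weight matrix W∈ℝ^{m×n} as a multiple of BA, with A∈ℝ^{r×n}. The paper *Towards Understanding the Dynamics of Low-Rank Adaptation*, cited below as [Dyn], models training with a given A by

W_{t+1} = W_t − (1/L)∇f(W_t)P, where P = Aᵀ(AAᵀ)†A. (1)

It asks which A retains the most energy of an unknown gradient whose rows satisfy ‖z‖₁²≤s‖z‖₂². Its Theorem 3.3 states that, for s<1+1/δ, the worst-case retained fraction Ω satisfies

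Ω ≤ (r/n)(1−(s−1)δ), where δ = √((n−r)/(r(n−1))), (2)

with equality exactly for ETFs. The same constant enters its convergence rates.

The proof in [Dyn] bounds Ω from below in terms of coherence, in its Eq. (57), and then treats this lower bound as the value of Ω. It therefore shows that ETFs optimize the coherence estimate. Whether they optimize Ω is a different question. A frame can have larger inner products than an ETF and still arrange them so that a sparse vector cannot exploit all of them at once. To prove (2), one must find a badly preserved gradient for every frame.

We do this for fixed s and large rank, with n≥2r and n/r→ρ. Unless stated otherwise, sparsity is imposed on average over the rows, as in Eq. (53) of [Dyn]. Our contributions are as follows.

- We give an asymptotic lower bound on the energy lost by every projection, for every fixed s>1 (Theorem 3.3). It follows from a trade-off between the two coefficients of an ℓ₁/ℓ₂ inequality (Theorem 3.2).
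- We prove (2) with no error term, together with its equality case, for s<s\*(ρ) and all large r (Theorem 3.4).
- For integer ρ, we show that (2) fails for every s≥s\*(ρ), and that the lower bound is asymptotically attained on both sides of the threshold (Theorem 3.5).
- For the row-by-row condition, we obtain the same asymptotic lower bound for unit-norm tight frames when s>3ρ+2√ρ+1 (Theorem 3.6).

## 2. Related Works

Welch (1974) bounded the largest inner product among unit vectors from below, and ETFs are the equality cases (Strohmer & Heath, 2003). This concerns two columns at a time. For more columns, the standard lower bound on restricted isometry constants has order √(s/r) (Foucart & Rauhut, 2013), and Sarvotham & Baraniuk (2011) gave further deterministic bounds. These bounds do not identify an optimal frame.

Bandeira et al. (2013) showed that the coherence estimate is exact for a real ETF up to a sparsity determined by a clique number. Gribonval & Nielsen (2003) showed that unions of orthonormal bases have better sparsity guarantees than their coherence suggests. Our estimate for unbiased bases uses their observation. Our other example is a partial version of the Steiner frames of Fickus et al. (2012). The main work of this paper lies in the lower bounds.

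Our main tool is a weighted inequality in the spirit of Motzkin & Straus (1965). Nikiforov (2006) related cliques to the least eigenvalue of a graph. Our proof passes from a vertex to its weighted neighborhood, an idea taken from the degree-majorization proof of Turán's theorem (see Füredi, 2015). We also use the symmetrization of Zykov (1949) and Szemerédi's regularity lemma (see Komlós & Simonovits, 1996).

## 3. Our Work

### 3.1. Gradient Preservation and Its Certificates

Throughout, s>1 is fixed, m≥2, n≥2r, and P is an orthogonal projection of rank r on ℝⁿ. The symbol ‖·‖ denotes the Euclidean or Frobenius norm. We say that P *comes from an ETF* if (n/r)P has unit diagonal and off-diagonal entries ±δ.

**Definition 3.1.** A matrix Z∈ℝ^{m×n} with rows z₁,…,z_m has *row-wise sparsity s* if ‖z_k‖₁²≤s‖z_k‖² for every k. It has *average sparsity s* if Σ_k‖z_k‖₁²≤s‖Z‖². The losses ε_row(P) and ε_avg(P) are defined by

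min_{Z≠0} ‖ZP‖²/‖Z‖² = (r/n)(1−ε),

with the minimum taken over the corresponding class.

The row-wise condition is the "s-effective freedom" of [Dyn], whose proofs use only the average condition. Clearly ε_row≤ε_avg. Inequality (2) reads ε≥(s−1)δ.

Put H=√r(I−(n/r)P). We call (κ,β), with κ≥0, a *certificate* for P if

zᵀHz ≤ κ‖z‖₁² − β‖z‖² for all z∈ℝⁿ. (3)

This is a lower restricted eigenvalue condition of the form used by Loh & Wainwright (2012). By duality (Lemma A.1),

√r·ε_avg(P) = min{sκ−β : (κ,β) is a certificate for P}. (4)

### 3.2. Lower Bounds for Every Projection

All limits are along a sequence with r→∞ and n/r→ρ∈[2,∞]. Write

λ=1/ρ, w=√(1−λ), s\*=1/(1−w)=ρ+√(ρ(ρ−1)),

with s\*=∞ when ρ=∞. Note that √r·δ→w. We write x₊=max{x,0}.

**Theorem 3.2.** If a sequence of projections has certificates converging to a finite limit (κ,β), then

κ ≥ max{β, 1−λ/(1+β₊)}.

**Theorem 3.3.** Every sequence of projections satisfies

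liminf √r·ε_avg(P) ≥ min{(s−1)w, sw²}.

Both proofs are in Appendix A.4. The two terms correspond to the limiting certificates (w,w) and (w²,0), and they cross at s=s\*. No certificate between these two does better, because 1−λ/(1+β) is concave in β.

### 3.3. The Threshold for ETF Optimality

Below the threshold, the asymptotic bound can be made exact.

**Theorem 3.4.** Let 1<s<s\*. For all sufficiently large r in the sequence, every rank-r projection satisfies

ε_avg(P) ≥ (s−1)δ,

with equality if and only if P comes from an ETF.

The proof is in Appendix A.5. It does not assume that the columns have equal norms or that an ETF exists.

**Theorem 3.5.** Let ρ≥2 be an integer.

(a) If r=4^j≥2ρ and n=ρr, a union of ρ mutually unbiased bases gives

ε_row(P) ≤ ε_avg(P) ≤ sw²/√r.

This is strictly less than (s−1)δ whenever s≥s\*.

(b) There is a sequence of unit-norm tight frames with r→∞, n≥2r and n/r→ρ for which limsup √r·ε_avg(P)≤(s−1)w.

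The proof is in Appendix A.6. For integer ρ, Theorem 3.3 is therefore sharp for every s>1. Moreover, under average sparsity, **inequality (2) holds eventually along every sequence with n/r→ρ if and only if s<s\***. For ρ=2 the threshold is 2+√2.

The failure of (2) is visible at small sizes and under either definition of sparsity. Take r=16, n=32 and s=6, which is below 1+1/δ=1+√31. The right side of (2) is less than 0.051. The identity basis together with a Hadamard basis retains at least 0.125.

For larger s, this example is also optimal under the row-wise condition when the columns have equal norms.

**Theorem 3.6.** Let ρ<∞ and s>3ρ+2√ρ+1. Every sequence of projections with constant diagonal satisfies

liminf √r·ε_row(P) ≥ sw².

The proof is in Appendix A.7.

### 3.4. Consequences for Convergence

For an L-smooth loss, each step of (1) decreases f by at least ‖∇f(W_t)P‖²/(2L). Hence Theorems 3.4 and 3.6 of [Dyn] hold for any P with ε=ε_avg(P)<1, provided the gradients have average sparsity s. Our theorems give the limits on this constant.

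The constant also governs actual trajectories. Let Z be a unit-norm minimizer in Definition 3.1, and put f(W)=(L/2)⟨Z,W⟩². This loss is L-smooth and satisfies the Polyak–Łojasiewicz condition, and all its gradients are multiples of Z. Iteration (1) gives exactly

f(W_t) = (1−(r/n)(1−ε))^{2t} f(W₀).

## 4. Discussion with Related Works

Theorem 3.4 extends the Welch bound and its equality case from pairs of columns to every average sparsity below s\*, which is about 2n/r. When n/r→∞, it covers every fixed s. In that regime it confirms the optimality statement of [Dyn] for average sparsity. The inequality is strict if n>r(r+1)/2, since no real ETF exists then.

Our lower bounds are for fixed s. They do not extend to s≫log n, where random matrices have distortion O(√(s log n/r)) (Foucart & Rauhut, 2013). They also rely on the regularity lemma, so they say nothing numerical about practical ranks.

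We do not prove attainment for non-integer ρ. Nor do we settle the row-wise optimum for s≤3ρ+2√ρ+1 or for projections with non-constant diagonal.

## 5. Conclusion

For fixed average sparsity s and large rank, no real projection beats the ETF guarantee when s<ρ+√(ρ(ρ−1)), and only ETFs attain it. At integer redundancy ρ, unbiased bases beat that guarantee from this threshold on, and their loss is asymptotically the smallest possible.

## References

[Dyn] *Towards Understanding the Dynamics of Low-Rank Adaptation.*

Bandeira, A. S., Fickus, M., Mixon, D. G., and Wong, P. The road to deterministic matrices with the restricted isometry property. *J. Fourier Anal. Appl.*, 2013.

Cameron, P. J. and Seidel, J. J. Quadratic forms over GF(2). *Indag. Math.*, 1973.

Fickus, M., Mixon, D. G., and Tremain, J. C. Steiner equiangular tight frames. *Linear Algebra Appl.*, 2012.

Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

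Füredi, Z. A proof of the stability of extremal graphs, Simonovits' stability from Szemerédi's regularity. *J. Combin. Theory Ser. B*, 2015.

Gribonval, R. and Nielsen, M. Sparse representations in unions of bases. *IEEE Trans. Inform. Theory*, 2003.

Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Komlós, J. and Simonovits, M. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, vol. 2, 1996.

Loh, P.-L. and Wainwright, M. J. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

Nikiforov, V. The smallest eigenvalue of K_r-free graphs. *Discrete Math.*, 2006.

Ray-Chaudhuri, D. K. and Wilson, R. M. The existence of resolvable block designs. In *A Survey of Combinatorial Theory*, 1973.

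Sarvotham, S. and Baraniuk, R. G. Deterministic bounds for restricted isometry of compressed sensing matrices. arXiv:1103.3316, 2011.

Strohmer, T. and Heath, R. W. Grassmannian frames with applications to coding and communication. *Appl. Comput. Harmon. Anal.*, 2003.

Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 1974.

Zykov, A. A. On some properties of linear complexes. *Mat. Sbornik*, 1949.

## A. Theoretical Results

We write Δ_N for the probability simplex in ℝᴺ, J for the all-ones matrix and ∘ for the entrywise product. The definition of H gives

tr H=0 and ‖H‖_op≤n/√r. (5)

### A.1. Properties of Certificates

**Lemma A.1.** Identity (4) holds. For any certificate, put η=κ−β and η_i=η−H_ii. Then the η_i are nonnegative with mean η, and

|H_ij| ≤ κ+√(η_iη_j) for i≠j. (6)

*Proof.* Let 𝒞={(‖z‖₁², zᵀHz) : ‖z‖=1}, a compact subset of the plane. Maximize the second coordinate over conv 𝒞, subject to the first being at most s. A maximizer lies on the boundary of conv 𝒞, so it is a convex combination of two points of 𝒞. Since m≥2, the maximum equals √r·ε_avg.

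The choice z=e₁ is strictly feasible. Lagrange duality therefore gives κ≥0 with zᵀHz−κ(‖z‖₁²−s)≤√r·ε_avg for all unit z. This is a certificate with sκ−β=√r·ε_avg. Summing (3) over rows gives the reverse inequality in (4).

Taking z=e_i in (3) gives η_i≥0, and (5) gives the mean. Taking z=ae_i±be_j gives 2(|H_ij|−κ)ab≤η_ia²+η_jb² for all a,b>0, which implies (6). ∎

Note that sκ−β=(s−1)κ+η. Optimal certificates are therefore bounded whenever √r·ε_avg is bounded.

### A.2. A Weighted Turán Inequality

**Lemma A.2.** Let M be a symmetric nonnegative N×N matrix with zero diagonal. Suppose that μ>0 and

M∘M+μN·I ⪰ J.

Let β₁,…,β_N≥0 have mean β̄. Put D=μ/(1+β̄) and Q=1+2/D+2/√D. Then some x∈Δ_N satisfies

xᵀMx+Σ_iβ_ix_i² ≥ 1−D+D(1−√Q‖x‖)₊². (7)

The last term of (7) is needed only for Theorem 3.6.

*Proof.* If some β_i≥1, take x=e_i. Assume now that every β_i<1 and that (7) fails on all of Δ_N. Set

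T=J−M and K=J−M∘M=2T−T∘T.

The hypothesis says that K⪯μN·I. In this proof, |y| denotes the signed sum of the coordinates of y.

*An extended functional.* Consider the closed cone of pairs (ξ,p) of nonnegative vectors with disjoint supports. For Λ≥μN, put h_i=Λ/(1+β_i) and

F = ξᵀTξ − Σβ_iξ_i² + 2ξᵀTp + ½pᵀ(K−ΛI)p + Σh_ip_i² − D(|ξ|+|p|)²,

R = (Q‖ξ‖²+|p|²)^{1/2}, q = |ξ|+|p|−R, E = F+Dq₊².

The function E is homogeneous of degree two. On the compact slice |ξ|+|p|=1 it has three properties.

- It is positive when p=0, because (7) fails.
- It is positive everywhere for large Λ. This follows by compactness, since Λ multiplies Σ(1/(1+β_i)−½)p_i², which is positive for p≠0.
- It is at most 0 when Λ=μN, ξ=0 and p_i is proportional to 1+β_i. At that point Σh_ip_i²=D and q=0.

By continuity we can fix Λ≥μN for which the minimum on the slice is 0. Among the nonzero zeros of E, choose (ξ,p) with the support of p as small as possible. Then p≠0.

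*A move that shrinks the support.* Choose i to maximize h_ip_i, so that p_i>0 and ξ_i=0. Put

u=h_ip_i, v=Σ_jT_ij²p_j, ω=max{u, v/(1−β_i)},

φ_j=T_ijp_j, γ=ω−|φ|.

Let ξ′=ξ+ωe_i and p′=p−φ. Then p′_j=M_ijp_j. Hence (ξ′,p′) is a nonzero point of the cone, and p′ has strictly smaller support than p. It suffices to show that E does not increase.

*The change in F.* The partial derivatives of E in p vanish on the support of p. On that support we thus have ∂F/∂p_j=−χ, where

χ=2Dq₊c and c=1−|p|/R∈[0,1].

Since ξ_i=0 and 2T−K=T∘T, we also have

∂F/∂ξ_i − ∂F/∂p_i = v+Λp_i−2u = v−(1−β_i)u.

The first-order change in F is therefore ω(v−(1−β_i)u)−χγ.

The second-order change is F(ωe_i,−φ). Using K⪯ΛI and Σh_jφ_j²≤uv, it is at most

(1−β_i)ω²−2ωv+uv−Dγ².

Adding the two and using the choice of ω gives

F(ξ′,p′)−F(ξ,p) ≤ (ω−u)((1−β_i)ω−v)−χγ−Dγ² = −χγ−Dγ². (8)

*The change in the penalty.* We have |p|≤uΣ_j1/h_j≤ω/D and v≤ω. By Cauchy–Schwarz,

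|p′| ≤ |p|+√(v|p|) ≤ (Q−1)ω/2.

Hence Qω²+|p′|²≥(ω+|p′|)²=(|p|+γ)². By convexity, the new value of R satisfies

R′ ≥ (Q‖ξ‖²+(|p|+γ)²)^{1/2} ≥ R+γ|p|/R.

Thus q′≤q+cγ, and

D(q′)₊² ≤ D(q₊+cγ)² ≤ Dq₊²+χγ+Dγ².

Together with (8), this gives E(ξ′,p′)≤0. So (ξ′,p′) is a zero of E, which contradicts the minimality of the support. ∎

### A.3. From Magnitudes to Signed Gradients

Lemma A.2 concerns nonnegative matrices, whereas H has both signs. We pass between the two with the following standard facts (Komlós & Simonovits, 1996). A pair of sets is θ-regular in a color if any two subsets of relative size at least θ have density within θ of the density of the pair.

*Regularity lemma.* Given θ>0 and c, there is N₁ with the following property. Every sufficiently large set U whose points and pairs are colored with c colors has a partition V₀,…,V_N, with 1/θ≤N≤N₁ and |V₀|≤θ|U|. The sets V₁,…,V_N have equal size, and each has points of only one color. All but θN² of their pairs are θ-regular in every color.

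*Counting lemma.* Choose independent uniform points from k of the parts, with repetition of parts allowed. Prescribe colors for some pairs of these points, each lying in a regular pair of distinct parts. The probability that all prescriptions hold is within k²θ of the product of their densities.

**Lemma A.3.** Fix 0<α<1/10, b≥1 and an integer k≥2, and let r be sufficiently large. Suppose that U⊂{1,…,n} satisfies

|U|≥(1−α)n, |H_ij|≤b on U×U, Σ_{i∈U}H_ii≥0.

Then there exist N, a symmetric M∈[0,b]^{N×N} with zero diagonal, and d₁,…,d_N∈[−b,b] with mean at least −α, such that each d_a is an average of diagonal entries of H and the following hold.

(i) M∘M+(r/n+4α)N·I ⪰ J.

(ii) For all labels a₁,…,a_k∈{1,…,N} and all y∈Δ_k, some z has ‖z‖₁=1, ‖z‖=‖y‖ and

zᵀHz ≥ Σ_{l,l′}y_ly_{l′}M_{a_la_{l′}} + Σ_ly_l²d_{a_l} − 2α.

*Proof.* Split [−b,b] into c intervals of length at most α. Color each pair of U by the interval containing H_ij, and each point by the interval containing H_ii. Put ζ=α/(8b²c) and π=ζ^{k²}/2. Apply the regularity lemma with

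θ = min{π/k², α/(2b), α²/(3b⁴)}.

Let ν be the common size of V₁,…,V_N. Let d_a be the mean of H_ii on V_a. The mean of the d_a is at least −bθ/(1−θ)≥−α.

Since ν≥n/(2N₁), (5) gives

|Σ_{i∈A,j∈B}H_ij| ≤ nν/√r = o(ν²) for all A⊂V_a and B⊂V_{a′}. (9)

This includes the case a=a′.

*Definition of M.* Let S_{aa′}=ν⁻²ΣH_ij², summed over i∈V_a and j∈V_{a′} with i≠j. For a regular pair of distinct parts, call a color *popular* if its density is at least ζ. Let [−u⁻,u⁺] be the smallest closed interval containing the popular intervals.

The product (u⁺−H_ij)(H_ij+u⁻) is nonnegative except on a fraction at most cζ of the pair, where it is at least −4b². Averaging it and using (9) gives

S_{aa′} ≤ u⁺u⁻+α/2+o(1) ≤ ((u⁺+u⁻)/2)²+α.

For such pairs define M_{aa′}=√((S_{aa′}−α)₊), so that

M_{aa′} ≤ (u⁺+u⁻)/2. (10)

Set all other entries of M to zero.

*Proof of (i).* The matrix G=(n/r)P is the Gram matrix of some vectors g_i∈ℝʳ. For every t∈ℝⁿ,

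rΣ_{i,j}t_it_jG_ij² = r‖Σ_it_ig_ig_iᵀ‖² ≥ (Σ_it_iG_ii)².

Apply this to vectors t that are constant on each of V₁,…,V_N and zero elsewhere. Since G_ii=1+O(b/√r) on U, we obtain

S+(r/ν+o(N))I ⪰ J.

Here r/ν≤(r/n+1.5α)N. Moreover,

‖M∘M−S‖² ≤ α²N²+b⁴(N+2θN²) ≤ 2α²N².

The Frobenius norm dominates the operator norm, so (i) follows.

*Proof of (ii).* Fix signs σ₁,…,σ_k. Call {l,l′} *active* if its labels are distinct and form a regular pair. Prescribe for each active pair its highest popular color if σ_lσ_{l′}=1, and its lowest popular color otherwise.

By the counting lemma, at least a fraction π of the tuples (i_l)∈∏V_{a_l} meet all prescriptions. Choose one of these tuples uniformly, and set z=Σσ_ly_le_{i_l}. The terms of zᵀHz are of three kinds.

- For an active pair, σ_lσ_{l′}H_{i_li_{l′}} is at least u⁺−α or u⁻−α, according to the sign of σ_lσ_{l′}.
- For an inactive pair, fix all other indices. The allowed values of (i_l,i_{l′}) then form a product set. By (9), the expectation of H_{i_li_{l′}} is o(1)/π=o(1).
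- For a diagonal term, H_{i_li_l}≥d_{a_l}−α.

Now average over uniform signs and use (10). The expectation of zᵀHz is at least the two sums in (ii), minus α+o(1). The indices are distinct with probability 1−o(1), and |zᵀHz|≤b always. Hence some outcome with distinct indices satisfies (ii). ∎

### A.4. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Lemma A.1 gives κ≥β. Let C≥1 bound κ, |β| and η along the sequence. Fix 0<α<1/10, and put

U={i : η_i≤C/α}, b=C+C/α.

Markov's inequality gives |U|≥(1−α)n. By (6) and H_ii=η−η_i, the entries on U×U are bounded by b. Outside U we have H_ii<0, so Σ_{i∈U}H_ii≥0.

Apply Lemma A.3 with k≥(b+C+1)/α. Put β_a=(β+d_a)₊ and M′=M+diag(β_a). The mean of the β_a is at least (β−α)₊. Lemma A.2 therefore gives x∈Δ_N with

xᵀM′x ≥ τ := 1−(r/n+4α)/(1+(β−α)₊).

Draw k independent labels from x, and let x′ be their empirical distribution. Since M′ is nonnegative, the expectation of x′ᵀM′x′ is at least (1−1/k)xᵀM′x. Fix an outcome with x′ᵀM′x′≥τ−1/k.

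Give each draw the weight y_l=1/k. For each label a with β+d_a≥0, move all of its weight to one of its draws. The draws with other labels contribute at least −(b+C)/k to Σy_l²(β+d_{a_l}). Lemma A.3(ii) and (3) now give

κ ≥ zᵀHz+β‖z‖² ≥ τ−3α.

Let r→∞ and then α→0. ∎

*Proof of Theorem 3.3.* We may assume that the lower limit is finite. Pass to a subsequence that attains it and on which optimal certificates converge. By (4) and Theorem 3.2, the limit is at least

ψ(β) = s·max{β, 1−λ/(1+β₊)}−β.

There are three ranges of β.

- For β≤0, ψ(β)=sw²−β.
- For 0≤β≤w, ψ(β)=s(1−λ/(1+β))−β. This is concave, with endpoint values sw² and (s−1)w.
- For β≥w, ψ(β)=(s−1)β.

Hence ψ≥min{(s−1)w, sw²}. ∎

If s<s\*, then (s−1)w<sw², and β=w is the only minimizer of ψ. We record the consequence:

If s<s\* and ε_avg(P)≤(s−1)δ along a sequence, then its optimal certificates satisfy κ→w and η→0. (11)

### A.5. Proof of Theorem 3.4

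An ETF has the certificate (√r·δ, √r·δ), so its loss is at most (s−1)δ. Conversely, suppose that ε_avg(P)≤(s−1)δ, and take an optimal certificate. Then

√r·δ ≥ κ+η/(s−1). (12)

Let ⟨·⟩ denote the average over ordered pairs i≠j. Since tr P²=r,

⟨H_ij²⟩ = rδ² − Σ_iH_ii²/(n(n−1)). (13)

Suppose first that η=0. Then every H_ii is zero, and (6) and (12) give |H_ij|≤κ≤√r·δ. By (13), equality holds throughout. Thus P comes from an ETF and ε_avg(P)=(s−1)δ.

It remains to exclude an infinite sequence with η>0. Along such a sequence, (11) gives κ→w>0 and η→0.

*Step 1: the entries exceed κ on average.* Since H_ii≤η and tr H=0, we have Σ|H_ii|≤2nη. By (5), the term subtracted in (13) is then at most 4η/√r. Define

X_ij=(|H_ij|−κ)/η, Y_i=η_i/η, g(X)=X+ηX²/(2κ).

Then g(X_ij)=(H_ij²−κ²)/(2κη). Equations (12) and (13) give

⟨g(X)⟩ ≥ 1/(s−1)−o(1). (14)

The Y_i are nonnegative with mean 1, so (6) gives ⟨X₊²⟩≤⟨Y_iY_j⟩≤1. On the range X≥−κ/η, the function g is increasing, and g(X)≤X/2 when X≤0. Thus (14) implies ⟨|X|⟩=O(1).

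Fix B>0 and an integer k≥3. Let X′ be X truncated to the interval [−k²B,B]. Then

g(X) ≤ X′+X₊²/B+(η/(2κ))(X₊²+k⁴B²).

Consequently,

⟨X′⟩ ≥ 1/(s−1)−1/B−o(1). (15)

*Step 2: sign-consistent tuples cover the pairs evenly.* For i≠j, let S_ij be the sign of H_ij, taking the sign of 0 to be 1. Put S_ii=0. Off the diagonal, κS_ij=H_ij−ηS_ijX_ij. By (5), Σ|H_ii|≤2nη and ⟨|X|⟩=O(1), we have

|uᵀSv|=o(n²) uniformly over u,v∈[−1,1]ⁿ. (16)

Choose indices i₁,…,i_k and signs σ₁,…,σ_k independently and uniformly. Put

Θ = 1[the indices are distinct]·∏_{a<b}(1+σ_aσ_bS_{i_ai_b}).

For uniformly bounded functions φ, we claim that

𝔼[Θφ(i₁,i₂)] = 𝔼φ(i₁,i₂)+o(1). (17)

Dropping the indicator changes the left side by O(1/n). Now expand the product. The constant term gives 𝔼φ. The term containing only the pair {1,2} vanishes on averaging the signs. Every other term contains a pair {a,b}≠{1,2}. Once the other indices are fixed, each of its remaining factors, including φ, depends on at most one of i_a and i_b. Such a term is o(1) by (16). This proves (17).

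*Step 3: the certificate bounds the average.* When Θ>0, apply (3) to z=Σσ_ae_{i_a}. This gives Σ_{a≠b}X_{i_ai_b}≤Σ_aY_{i_a}. It follows that

Σ_{a≠b}X′_{i_ai_b} ≤ Σ_a min{Y_{i_a}, k²B}. (18)

Indeed, if some X is below −k²B, the left side is at most 0. If some Y exceeds k²B, the right side is at least k²B, which bounds the left side. Otherwise X′≤X and no Y is truncated.

Multiply (18) by Θ and take expectations. By (17) and symmetry,

k(k−1)⟨X′⟩ ≤ k+o(1).

Together with (15), this yields 1/(s−1)≤1/(k−1)+1/B. That is false for large k and B. ∎

### A.6. Proof of Theorem 3.5

(a) For r=4^j there are r/2+1 orthonormal bases of ℝʳ in which vectors from different bases have inner product ±1/√r (Cameron & Seidel, 1973). Let the columns of A be ρ of these bases. Then AAᵀ=ρI, so AᵀA=(n/r)P.

The matrix H vanishes within each basis and has entries ±1 elsewhere. Write z^{(1)},…,z^{(ρ)} for the blocks of z. Then

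zᵀHz ≤ ‖z‖₁²−Σ_a‖z^{(a)}‖₁² ≤ (1−1/ρ)‖z‖₁².

Thus (w²,0) is a certificate. If s≥s\*, then sw²≤(s−1)w<(s−1)√r·δ, because rδ²=(n−r)/(n−1)>w².

(b) For every sufficiently large v≡ρ mod ρ(ρ−1), there is a resolvable design on v points with blocks of size ρ (Ray-Chaudhuri & Wilson, 1973). Each pair of points lies in exactly one block, and the blocks split into (v−1)/(ρ−1) partitions of the point set.

Put ℓ=2^j−1 for large j. Choose such a design with at least ℓ partitions and v=(ρ−1)ℓ+O(1). Keep ℓ of the partitions, and index the rows of A by their r=ℓv/ρ blocks.

Give each point ℓ+1 columns. In the ℓ rows whose blocks contain that point, place the ℓ nonconstant rows of the Sylvester Hadamard matrix of order ℓ+1, divided by √ℓ. Set all other entries to zero.

The rows of A are orthogonal and have equal norms. Its n=v(ℓ+1) columns are unit vectors with pairwise inner products in {0,±1/ℓ}. Hence (√r/ℓ, √r/ℓ) is a certificate, and ε_avg≤(s−1)/ℓ. Finally, n/r=ρ(1+1/ℓ)→ρ and √r/ℓ→w. ∎

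### A.7. Proof of Theorem 3.6

Passing to a subsequence, we may assume that √r·ε_row≤b for some constant b≥1. The diagonal of H is zero, and testing e_i±e_j gives |H_ij|≤b. Thus Lemma A.3 applies with U={1,…,n} and all d_a=0.

Fix 0<α<1/10 and put s₀=3ρ+2√ρ+1<s. Take k≥s large in terms of b, α, s and s₀. For large r, the number μ=r/n+4α lies in (λ,1).

*Step 1: some x∈Δ_N has ‖x‖²≥1/s₀ and xᵀMx≥1−μ.* Take x from Lemma A.2 with all β_i=0, so that D=μ and Q+1/μ≤s₀. We are done unless ‖x‖²<1/s₀.

Cauchy–Schwarz, applied to 1≤(1−√Q‖x‖)₊+√Q‖x‖, gives

μ(1−√Q‖x‖)₊²+‖x‖² ≥ 1/s₀.

Since μ≥1/s₀ and ‖x‖²<1/s₀, inequality (7) implies

ϑ := xᵀMx/(1−‖x‖²) ≥ 1−(μ−1/s₀)/(1−‖x‖²) ≥ (1−μ)/(1−1/s₀).

The ratio ϑ is a weighted average of off-diagonal entries of M on the support of x. Some pair i≠j in the support therefore has M_ij≤ϑ. The function xᵀMx−ϑ(1−‖x‖²) is convex along e_i−e_j and vanishes at the current point, so it stays nonnegative in one of the two directions.

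Move in that direction until a coordinate vanishes, and repeat. The ratio never falls below its initial value, and the path ends at a vertex of Δ_N. Stop when ‖x‖²=1/s₀. At that point xᵀMx≥1−μ.

*Step 2: a single bad row.* Draw k independent labels from x, and let x′ be their empirical distribution. Then 𝔼‖x′−x‖²≤1/k. The variable x′ᵀMx′ has mean (1−1/k)xᵀMx. Changing one draw changes it by at most 2b/k, so its variance is at most 2b²/k by the Efron–Stein inequality. By the choice of k, some outcome satisfies

‖x′‖²≥1/s and x′ᵀMx′≥1−μ−α.

Start with the weights y_l=1/k and shift weight continuously among draws with the same label. This preserves Σy_ly_{l′}M_{a_la_{l′}}, while ‖y‖² takes every value between 1/k and ‖x′‖². Choose y with ‖y‖²=1/s.

Lemma A.3(ii) now gives z with ‖z‖₁²=s‖z‖² and

zᵀHz/‖z‖² ≥ s(1−μ−3α).

Use z as the only nonzero row of Z. Letting r→∞ and then α→0 completes the proof. ∎
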